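\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\sdp}{\mathbb{S}^d_+}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Yule's ``nonsense correlation'':\\ an elementary proof of the Riccati formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yule observed in 1926 that two independent random walks often have a large empirical correlation. Ernst, Rogers and Zhou obtained the moments of its limit law from their main theorem, which expresses the Laplace transform of a quadratic functional of a Gaussian diffusion through a matrix Riccati equation. We give a short and elementary proof of that theorem in its full generality. Reflecting three independent paths in their centroid shows that the logarithm of the transform is a quadratic polynomial in the starting point, and one Taylor expansion shows that its coefficients solve the required equations. The proof needs no It\^o formula, no martingales, and no existence or non-explosion argument for the Riccati equation. It also covers linear drifts and degenerate quadratic forms. We end by recovering the moment formula for Yule's correlation.
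\end{abstract}

\section{Introduction}

How large is the empirical correlation of two independent random walks? Yule \cite{yule} found it to be widely spread over $[-1,1]$, and Phillips \cite{phillips} proved that it converges in law to the empirical correlation $\rho$ of two independent Wiener processes. Ernst, Shepp and Wyner \cite{ESW} calculated the variance of $\rho$. Ernst, Rogers and Zhou \cite{ERZ} gave a formula for every moment and evaluated it up to order 16. More recently, Pillai \cite{pillai} has derived the density as an integral transform.

To fix notation, let $(X_t)_{0\le t\le T}$ be a continuous process in $\R^d$, and put
\begin{equation}\label{eq:Y}
\bar X=\frac1T\int_0^T X_u\,du,\qquad
Y=\int_0^T (X_u-\bar X)(X_u-\bar X)^\top du .
\end{equation}
When $d=2$, the empirical correlation is $\rho=Y_{12}/\sqrt{Y_{11}Y_{22}}$, so its law is governed by quadratic functionals of $X$. The main theorem of \cite{ERZ}, stated below as Theorem~\ref{thm1}, says that the Laplace transform $F(t,x)$ of a quadratic functional, for the process started from $x$ at time $t$, is the exponential of a quadratic polynomial in $x$. It identifies the coefficients as the unique solution of a system of ordinary differential equations (ODEs) of Riccati type. Our purpose is to simplify its proof.

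Formulas of this kind go back to Cameron and Martin \cite{CM}. They have been proved, under varying hypotheses, by several methods:
\begin{enumerate}
\item verification by It\^o's formula or Girsanov's theorem \cite{ERZ,LS,RS};
\item linear filtering \cite{KL};
\item operator determinants and changes of variables on path space \cite{AJ,taniguchi};
\item reading off a solution of the ODEs from the expectation itself \cite{ALL,XZ}.
\end{enumerate}
The first is the usual short proof, and it has two parts. One must begin by solving a nonlinear matrix equation on the whole of $[0,T]$. In \cite{ERZ} this is done by taking a local solution, showing that it stays positive definite, and deducing that it cannot explode; the classical alternative is to linearize the equation and prove that a certain matrix stays invertible \cite{reid}. One then builds a local martingale from the solution and proves that it is a martingale. The second and third methods reach non-Markovian processes, at the cost of more theory.

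The fourth method is the closest to ours. Abi Jaber, Li and Lin \cite[Section 3.2]{ALL} obtain solutions of an infinite Riccati system as derivatives of $\log F$. For Ornstein--Uhlenbeck processes, Xu and Zhao \cite[Proposition 8.1]{XZ} complete the square in the Gaussian law of the future path and then condition over a short time step. We too start from $F$, but we evaluate no Gaussian integral and use neither covariance operators nor approximations of the path. The form of $F$ comes instead from a symmetry, which gives the identity
\begin{equation}\label{eq:key}
F(t,x+2v)\,F(t,x-v)^2=F(t,x-2v)\,F(t,x+v)^2 .
\end{equation}
In other words, a third difference of $\log F$ vanishes.

Mixing independent Gaussian copies by an orthogonal matrix is an old device. It underlies Kac's characterization of the normal law \cite{kac39} and Lieb's work on Gaussian kernels \cite{lieb}. We have not seen it applied to the present theorem. The passage from $F$ to the ODEs is the classical derivation of the backward equation \cite{kolmogorov}, with a potential as in \cite{kac49}, and we give it in full.

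In summary, the paper makes two contributions.
\begin{enumerate}
\item It proves Theorem~\ref{thm1} without either part of the verification argument. The only facts used about $X$ are that it is a continuous Gaussian process with independent centered increments of known covariance. The only fact used about ODEs is Gronwall's inequality, for uniqueness.
\item The same proof covers a linear drift and a vanishing terminal term, for which \cite{ERZ} uses a change of variables and a limiting argument respectively.
\end{enumerate}
Both are in Section~\ref{sec:QF}. Sections~\ref{sec:mom} and~\ref{sec:ex} complete the route from the theorem to the known moment formula for $\rho$.

\section{Quadratic functionals by reflection}\label{sec:QF}

Write $\bbM^d$ for the real $d\times d$ matrices and $\sdp$ for those which are symmetric and positive definite. Since the coefficients below are only measurable, a solution of an ODE means an absolutely continuous function that satisfies it almost everywhere. Conditioning on $X_t=x$ means starting the process from $x$ at time $t$. Here is Theorem 1 of \cite{ERZ}.

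\begin{theorem}\label{thm1}
Let $\sigma:[0,T]\to\bbM^d$, $Q:[0,T]\to\sdp$ and $z:[0,T]\to\R^d$ be bounded and measurable, with $Q^{-1}$ bounded. Let $dX=\sigma\,dW$ for a Brownian motion $W$ in $\R^d$, and set $\Sigma=\sigma\sigma^\top$,
\begin{align*}
\ell(t,x)&=\half\, x\cdot Q(t)x+z(t)\cdot x,\\
F(t,x)&=E\Big[\exp\Big\{-\int_t^T\ell(u,X_u)\,du-\ell(T,X_T)\Big\}\,\Big|\,X_t=x\Big].
\end{align*}
Then
\begin{equation}\label{eq:form}
F(t,x)=\exp\big\{-\half\, x\cdot V(t)x-b(t)\cdot x-\gamma(t)\big\},
\end{equation}
where $(V,b,\gamma)$ is the unique solution on $[0,T]$ of
\begin{equation}\label{eq:ode}
\dot V=V\Sigma V-Q,\qquad \dot b=V\Sigma b-z,\qquad
2\dot\gamma=b\cdot\Sigma b-\tr(V\Sigma)
\end{equation}
with $V(T)=Q(T)$, $b(T)=z(T)$ and $\gamma(T)=0$.
\end{theorem}

\begin{proof}
(i) \emph{$F$ is smooth in $x$.} We have $F=Ee^{-L}$, where
\[
L(t,x)=\int_t^T\ell(u,x+X_u-X_t)\,du+\ell(T,x+X_T-X_t).
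\]
Since $\ell\ge-\half z\cdot Q^{-1}z$, both $\ell$ and $L$ are bounded below by a constant $-c$. For each path, $L(t,\cdot)$ is a quadratic polynomial with the bounded, nonrandom Hessian $H=\int_t^TQ(u)\,du+Q(T)$. Expanding it about a minimum point $x_0$ gives
\[
e^{-L(t,x)}=K\exp\{-\half|H^{1/2}(x-x_0)|^2\},\qquad 0<K\le e^c ,
\]
where $K$ and $x_0$ do not depend on $x$. Each derivative of $e^{-|y|^2/2}$ is bounded, so each $x$-derivative of $e^{-L}$ is bounded uniformly in $t$, $x$ and the path. Hence $F$ is positive and smooth in $x$, and $F$ and each of its $x$-derivatives are bounded on $[0,T]\times\R^d$. Put $q=-\log F$.

\medskip\noindent
(ii) \emph{$q$ is quadratic in $x$.} Given three points $y_1,y_2,y_3$ with centroid $\bar y$, let $y_i^*=2\bar y-y_i$ be their reflections in $\bar y$. Then
\begin{equation}\label{eq:reflect}
\sum_{i=1}^3\ell(u,y_i)=\sum_{i=1}^3\ell(u,y_i^*),
\end{equation}
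because, on expanding about $\bar y$, the linear terms sum to zero and the quadratic terms are even.

Fix $t$, and let $\xi_1,\xi_2,\xi_3$ be independent copies of the centered Gaussian process $(X_u-X_t)_{t\le u\le T}$. The reflection acts on a triple by the orthogonal matrix $\frac23\mathbf 1\mathbf 1^\top-I_3$, where $\mathbf 1=(1,1,1)^\top$. So $\xi_1^*,\xi_2^*,\xi_3^*$ are again independent copies of that process. For any $x_1,x_2,x_3\in\R^d$, apply \eqref{eq:reflect} to $y_i=x_i+\xi_i(u)$, for which $y_i^*=x_i^*+\xi_i^*(u)$. Integrating in $u$, adding the term at $T$, and taking $E\exp(-\,\cdot\,)$, we obtain
\[
\prod_{i=1}^3F(t,x_i)=\prod_{i=1}^3F(t,x_i^*).
\]
The triple $(x+2v,\,x-v,\,x-v)$ gives \eqref{eq:key}. Thus $q(t,x+2\varepsilon v)+2q(t,x-\varepsilon v)$ is an even function of $\varepsilon\in\R$, and its third derivative at zero, $6\,\partial_v^3q(t,x)$, vanishes. As $x$ and $v$ are arbitrary, $q(t,\cdot)$ equals its Taylor polynomial of degree two. We \emph{define} $V(t)=V(t)^\top$, $b(t)$ and $\gamma(t)$ by \eqref{eq:form}. They have the required values at $T$, since $q(T,\cdot)=\ell(T,\cdot)$.

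\medskip\noindent
(iii) \emph{The coefficients solve \eqref{eq:ode}.} Fix $x$, let $0\le s<t\le T$, and put $h=t-s$. The error terms below are uniform in $s$ and $t$. By independence of increments,
\[
F(s,x)=E\Big[\exp\Big\{-\int_s^t\ell(u,x+X_u-X_s)\,du\Big\}\,F(t,x+X_t-X_s)\Big].
\]
Replacing the integrand by $\ell(u,x)$ changes the right side by $O(h^{3/2})$. Indeed, $E|\ell(u,x+X_u-X_s)-\ell(u,x)|=O(h^{1/2})$, the function $e^{-y}$ is Lipschitz on $[-cT,\infty)$, and $F$ is bounded. Next, $X_t-X_s$ has mean zero, covariance $\int_s^t\Sigma(u)\,du$ and third absolute moment $O(h^{3/2})$. Expanding $F(t,\cdot)$ to second order, using (i), and the exponential to first order, we get
\begin{equation}\label{eq:step}
F(s,x)-F(t,x)=\int_s^t\Big\{\half\tr\big(\Sigma(u)\nabla^2F(t,x)\big)-\ell(u,x)F(t,x)\Big\}du+O(h^{3/2}).
\end{equation}
In particular the positive function $F(\cdot,x)$ is Lipschitz on $[0,T]$, and therefore so is $q(\cdot,x)$. So are $V,b,\gamma$, whose entries are linear combinations of finitely many functions $q(\cdot,x)$. Divide \eqref{eq:step} by $hF(t,x)$ and let $s\uparrow t$. By Lebesgue's differentiation theorem, for almost every $t$ and all $x$,
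\begin{equation}\label{eq:poly}
\half\, x\cdot\dot Vx+\dot b\cdot x+\dot\gamma
=\half(Vx+b)\cdot\Sigma(Vx+b)-\half\tr(V\Sigma)-\ell(t,x).
\end{equation}
Comparing coefficients gives \eqref{eq:ode}. Finally, the right sides of \eqref{eq:ode} are Lipschitz in $(V,b,\gamma)$ on bounded sets, uniformly in $t$, so Gronwall's inequality gives uniqueness.
\end{proof}

A linear drift adds one term to the calculation.

\begin{theorem}\label{thm2}
In Theorem~\ref{thm1}, let $X$ instead solve $dX=\sigma\,dW+(BX+\delta)\,dt$, where $B:[0,T]\to\bbM^d$ and $\delta:[0,T]\to\R^d$ are bounded and measurable. Then the conclusion holds with \eqref{eq:ode} replaced by
\begin{align*}
\dot V&=V\Sigma V-VB-B^\top V-Q,\\
\dot b&=(V\Sigma-B^\top)b-V\delta-z,\\
2\dot\gamma&=b\cdot\Sigma b-\tr(V\Sigma)-2\,\delta\cdot b .
\end{align*}
\end{theorem}

\begin{proof}
By variation of constants, the process started from $x$ at time $t$ is $\Phi(u,t)x+m(u,t)+\xi(u)$. Here $\Phi$ and $m$ are bounded and nonrandom, and $\xi$ is a centered Gaussian process that does not depend on $x$. Step (i) holds with $\Phi^\top Q\Phi$ in place of $Q$ in the Hessian. Step (ii) holds because the reflection commutes with applying one affine map to all three points.

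In step (iii), use the Markov property for the process started from $x$ at time $s$. For $s\le u\le t$ we have $X_u-x=O(h^{1/2})$ in $L^3$, and hence
\[
X_t-x=\int_s^t\sigma\,dW+\int_s^t\big(B(u)x+\delta(u)\big)\,du+O(h^{3/2})\quad\text{in }L^3 .
\]
The integrand in \eqref{eq:step} therefore gains the term $(B(u)x+\delta(u))\cdot\nabla F(t,x)$, and the right side of \eqref{eq:poly} gains $-(Bx+\delta)\cdot(Vx+b)$. We compare coefficients and apply Gronwall's inequality as before.
\end{proof}

\begin{remark}\label{rmk:degenerate}
The invertibility of $Q$ was used only to bound $\ell$ from below. A quadratic polynomial that is bounded below has a nonnegative definite Hessian and attains its minimum. Both proofs therefore apply as written whenever $Q$ is symmetric, $Q$ and $z$ are bounded and measurable, and $\inf_{t,x}\ell(t,x)>-\infty$. This allows $Q(T)=0$ and $z(T)=0$, which is the case needed for $\rho$.
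\end{remark}

\begin{remark}
We use three copies because of the linear term in $\ell$. To preserve it, the orthogonal matrix must fix the vector $(1,\dots,1)^\top$. With two copies only the permutations do so, and they give no information.
\end{remark}

\begin{remark}
Theorem~\ref{thm2} is Theorem 2 of \cite{ERZ}, except that the preprint has $\delta\cdot b$ where we have $2\,\delta\cdot b$. To check the factor, take $d=1$, $\sigma=B=z=0$ and $Q=\delta=1$. With $\tau=T-t$, direct integration gives $b=\tau^2/2+\tau$ and $\gamma=\tau^3/6+\tau^2/2$, so $\dot\gamma=-b$. The examples in \cite{ERZ} have $\delta=0$ and are unaffected.
\end{remark}

\section{Recovering the moments of $\rho$}\label{sec:mom}

From now on $d=2$, and $X$ is as in Theorem~\ref{thm1} with $X_0=0$. For a symmetric positive definite matrix $S=(s_{ij})$, and $Y$ as in \eqref{eq:Y}, let
\[
\phi(S)=\phi(s_{11},s_{12},s_{22})=E\exp\{-\half\tr(SY)\}.
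\]
In \cite{ERZ}, the centering by $\bar X$ is produced by averaging over a Gaussian choice of $z$. We integrate over the starting point instead, so that the equation for $b$ need not be solved.

\begin{proposition}\label{prop}
Let $V$ and $\gamma$ correspond to $z\equiv0$, $Q=S$ on $[0,T)$ and $Q(T)=0$. Then
\begin{equation}\label{eq:phi}
\phi(S)=e^{-\gamma(0)}\Big(\frac{\det(TS)}{\det V(0)}\Big)^{1/2}.
\end{equation}
If $Y_{11}Y_{22}>0$ almost surely, then for every integer $k\ge1$,
\begin{equation}\label{eq:moments}
E\rho^k=\frac{(-1)^k}{2^k\,\Gamma(k/2)^2}\int_0^\infty\!\!\int_0^\infty
(s_{11}s_{22})^{k/2-1}\,\frac{\partial^k\phi}{\partial s_{12}^k}(s_{11},0,s_{22})\,ds_{11}\,ds_{22}.
\end{equation}
\end{proposition}

\begin{proof}
By Remark~\ref{rmk:degenerate}, formula \eqref{eq:form} applies, and $b=0$ because $F$ is even in $x$. Since
\[
\int_0^T(x+X_u)\cdot S(x+X_u)\,du=\tr(SY)+T\,(x+\bar X)\cdot S(x+\bar X),
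\]
Tonelli's theorem gives $\int_{\R^2}F(0,x)\,dx=2\pi\,\phi(S)\det(TS)^{-1/2}$. As this is finite, $V(0)$ is positive definite, and by \eqref{eq:form} the same integral equals $2\pi e^{-\gamma(0)}(\det V(0))^{-1/2}$. This proves \eqref{eq:phi}.

Formula \eqref{eq:moments} is Proposition 1 of \cite{ERZ}, and we repeat their argument for completeness. For $s_{11},s_{22}>0$, the transform $\phi$ is finite for $s_{12}$ near zero, so
\[
(-1)^k\frac{\partial^k\phi}{\partial s_{12}^k}(s_{11},0,s_{22})
=E\big[Y_{12}^k\,e^{-(s_{11}Y_{11}+s_{22}Y_{22})/2}\big].
\]
Now use $\int_0^\infty s^{k/2-1}e^{-sy/2}\,ds=2^{k/2}\Gamma(k/2)\,y^{-k/2}$ in each variable. Fubini's theorem applies because $|\rho|\le1$.
\end{proof}

\section{Example: Brownian motion}\label{sec:ex}

Yule's case is $\sigma=I$ and $T=1$. Differentiation shows that the solution required in Proposition~\ref{prop} is
\[
V(t)=S^{1/2}\tanh\big((1-t)S^{1/2}\big),\qquad
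2\gamma(t)=\log\det\cosh\big((1-t)S^{1/2}\big).
\]
If $\theta_1^2$ and $\theta_2^2$ are the eigenvalues of $S$, then \eqref{eq:phi} becomes
\begin{equation}\label{eq:bm}
\phi(S)=\Big(\frac{\theta_1\theta_2}{\sinh\theta_1\,\sinh\theta_2}\Big)^{1/2}.
\end{equation}
This transform is classical \cite{DY}, and it also follows from the cosine expansion of the centered path; see \cite{pillai}. Equations \eqref{eq:moments} and \eqref{eq:bm} give every moment of $\rho$, and they are the formulas evaluated numerically in \cite[Section 4.1]{ERZ}. For correlated Brownian motions $X=\sigma W$, with $\sigma$ constant and invertible, \eqref{eq:bm} holds with the eigenvalues of $\sigma^\top S\sigma$ in place of those of $S$.

\end{document}
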